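# Optimal Regret on Every Interval for Online Nonstochastic Control with Convex Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known linear system with adversarial disturbances and convex costs, where the state and input must remain in given convex sets at every step. Jiang, Hutchinson and Alizadeh gave a safe algorithm with regret $\tilde{\mathcal O}(m^{3/2}n^{3/2}\sqrt T/\epsilon_*)$ against one fixed safe linear policy. Here $n$ and $m$ are the state and input dimensions, and $\epsilon_*\le1$ is the safety margin. We introduce Online Gradient Descent with Mixed Buffer Zones (OGD-MBZ), which is always safe and has regret $\mathcal O\big(\sqrt{|I|(1+P+\log(T/|I|))/\epsilon_*}\big)$ on every time interval $I$, against every sequence of safe linear policies of path length $P$. For a fixed policy and the whole horizon, its regret is $\mathcal O\big(n^{5/4}\sqrt{\min\{m,n\}\,T/\epsilon_*}\big)$, with no logarithmic factor. For Lipschitz costs and fixed stability parameters, we prove matching lower bounds in the interval length, path length, margin, dimensions and logarithmic term.

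## I. Introduction

In online nonstochastic control, a controller faces disturbances and costs that obey no statistical model, and its cost is compared with that of a policy selected in hindsight [1]. Physical systems also impose hard limits on states and inputs. Li, Das and Li [2] enforced affine limits by running online gradient descent (OGD) over policies that keep a *buffer zone* between the trajectory and the boundary. Jiang, Hutchinson and Alizadeh [3] extended this to arbitrary convex limits. With their parameter choices, the regret bound of their algorithm OGD-BZC has leading term
$$m^{3/2}n^{3/2}\sqrt T\,\log^2T/\epsilon_* .$$

This guarantee concerns one policy and the whole horizon. It says little when operating conditions change, and the buffer makes adaptation difficult. Reacting within a short interval requires fast policy changes, whose transients need a wide buffer. Keeping a wide buffer throughout can cost linear regret.

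We resolve this by learning the buffer along with the policy. OGD-MBZ averages $\mathcal O(\log T)$ gradient learners, each with a buffer proportional to its step size. The weights are updated so that, at each step, the averaged buffer covers the transient of the averaged policy. We prove the following.

1. OGD-MBZ is deterministically safe from any known initial state that admits a strictly safe linear policy. Nonzero initial states were left open in [3].
2. One run has low regret on all intervals against all moving safe benchmarks. As a special case, it improves the bound of [3] in each of $T$, $n$, $m$ and $\epsilon_*$.
3. For fixed stability parameters, no term of the bound can be improved by more than a constant factor.

**Related Work:**

*Online Control with Constraints:* The closest results are [2] and [3]. From them we take the buffer zone, and from [3] the interpolation toward a strictly safe policy. Liu, Yang and Ying [4] mainly bound cumulative violation. Zhou and Tzoumas [5] bound a dynamic regret, assuming that a safe input is available at every step. Nonhoff, Al Torshan and Müller [6] use a reference governor and compare with optimal steady states. Safe learning of a stochastic linear quadratic regulator is studied in [7]. We know of no earlier guarantee on all intervals in the setting of [2], [3].

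*General Online Nonstochastic Control:* Without constraints, Kumar, Dean and Kleinberg [8] removed the logarithms of [1] using a geometrically weighted norm, an idea we reuse. Xu [9] separates learning a reference trajectory from tracking it, and our control law and error recursion have this form. For decay rate $\gamma$ and fixed recovery cost, [9] obtains $\mathcal O(\gamma^{-1}\sqrt{nT})$ regret and leaves the sharp dimension dependence open. Dynamic and interval regret for control appear in [10] and [11]. None of these works enforces state constraints.

*Online Convex Optimization:* With switching cost $\lambda$, Zhang et al. [12] obtain interval regret $\mathcal O(\sqrt{(1+\lambda)|I|(1+P)\log T})$, and [13] allows time-varying switching costs. These regret bounds charge for total movement, whereas safety requires every transient to fit inside a buffer that is already in place. Our learning rule combines OGD [14], the Prod update with multiple learning rates [15], a movement penalty as in [10], lower bounds on weights as in [16], and geometric time grids as in [17]. The new steps are the pointwise comparison of transient and buffer (Lemma 4) and a slowly varying weight floor that preserves it.

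**Paper Overview:** Section II states the problem and Section III describes policies by their responses. Section IV constructs the algorithm. Section V gives the safety, regret and lower bounds, and Section VI concludes. The remaining proofs are in the Appendix.

### A. Basic Notations

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$. The identity matrix is $\mathrm{Id}$, and $[X;Y]$ stacks $X$ above $Y$. An interval is a nonempty set of consecutive integers in $\{0,\dots,T-1\}$.

## II. Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $w_t\in\mathcal W=\{w:\|w\|_\infty\le\bar w\}$. The quantities $A,B,\bar w,x_0,T$ are known. Write $z_t=(x_t,u_t)$.

**Online Nonstochastic Control.** At step $t$ the controller sees $x_t$ and selects $u_t$. It then pays $c_t(z_t)$ and observes $c_t$ and $x_{t+1}$, which determines $w_t$. Our upper bounds hold for each realized sequence, so the adversary may be adaptive.

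**Safety Constraints.** We require $z_t\in\mathcal Z:=\mathcal X\times\mathcal U$, where $\mathcal X$ and $\mathcal U$ are known closed convex sets. The upper bounds hold for any closed convex $\mathcal Z$.

**Definition 1** (Shrinkage and Strict Safety [3]). For $\epsilon\ge0$, let
$$\mathcal Z_\epsilon=\{z: z+y\in\mathcal Z\text{ whenever }\|y\|_\infty\le\epsilon\}.$$
A controller is *$\epsilon$-strictly safe* if $z_t\in\mathcal Z_\epsilon$ for all $t<T$, all costs and all disturbances in $\mathcal W$. It is *safe* if this holds with $\epsilon=0$.

**Definition 2** (Strong Stability [1]). A gain $K$ is $(\kappa,\gamma)$-strongly stable if $A_K:=A-BK=EFE^{-1}$ with $\|F\|_2\le1-\gamma$ and $\|K\|_2,\|E\|_2,\|E^{-1}\|_2\le\kappa$.

Fix $\kappa\ge1$ and $0<\gamma\le1/2$. This loses no generality, since decreasing $\gamma$ enlarges the class. Set
$$\rho=1-\gamma,\qquad \beta=2\kappa^5,\qquad W=\max\{\sqrt n\,\bar w,\|x_0\|_2\},$$
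$$D=2\beta W/\gamma,\qquad d=\min\{n,m/\gamma\}.$$
Strong stability gives $\|A_K^k\|_2\le\kappa^2\rho^k$.

**Performance Metric.** Let $\mathcal K$ be the set of strongly stable gains for which $u_t=-Kx_t$ is safe. Let $z_t^K$ be the trajectory of this policy from $x_0$ under the realized disturbances. For an interval $I$ and gains $K_t\in\mathcal K$, define
$$\mathrm{Reg}_I=\sum_{t\in I}\big[c_t(z_t)-c_t(z_t^{K_t})\big]. \tag{2}$$
The regret $\mathrm{Reg}_T$ of [3] is the supremum of (2) over constant sequences, with $I$ the whole horizon.

**Assumption 1** (Loss Function). Each $c_t$ is convex on $\mathbb R^{n+m}$ and $L$-Lipschitz on $\{\|z\|_2\le D\}$.

**Assumption 2** (Strictly Safe Policy). Some $K_{ss}\in\mathcal K$ is $\epsilon_*$-strictly safe, with $\epsilon_*>0$.

Both follow from the assumptions of [3], whose gradient bound gives $L=\sqrt2GD$. The algorithm uses $L$ and $\epsilon_*$, but not $K_{ss}$.

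## III. Preliminaries

We describe linear policies by their closed-loop responses, as in system level synthesis [18]. Put $w_{-1}=x_0$. For a sequence $\Phi=(\Phi^{[k]})_{k=0}^{T-1}$ of matrices $\Phi^{[k]}=[\Phi_x^{[k]};\Phi_u^{[k]}]\in\mathbb R^{(n+m)\times n}$, define
$$z_t(\Phi)=\big(x_t(\Phi),u_t(\Phi)\big)=\sum_{k=0}^t\Phi^{[k]}w_{t-1-k},\qquad \|\Phi\|^2=\frac{\gamma}{4\beta^2}\sum_k\rho^{-k}\|\Phi^{[k]}\|_F^2 .$$
Gradients and projections in $\Phi$ refer to the inner product of this norm.

**Definition 3** (Response Class). Fix any strongly stable gain $K_0$, not necessarily safe. Write $\Phi(K)^{[k]}=[\mathrm{Id};-K]A_K^k$. The class $\mathcal M$ consists of all $\Phi$ with
$$\Phi_x^{[0]}=\mathrm{Id},\quad \Phi_x^{[k+1]}=A\Phi_x^{[k]}+B\Phi_u^{[k]},\quad \|\Phi^{[k]}\|_2\le\beta\rho^k,\quad \|\Phi-\Phi(K_0)\|\le\sqrt d .$$

The set $\mathcal M$ is compact and convex, with diameter at most $2\sqrt d$. By the first two conditions, $z_t(\Phi)$ starts at $x_0$ and obeys (1) for each $\Phi\in\mathcal M$.

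**Proposition 1.** *Let $K,K'$ be strongly stable and let $\kappa_B=\max\{1,\|B\|_2\}$.*

1. *For every $\Phi$, $\|z_t(\Phi)\|_2\le D\|\Phi\|$. For $\Phi\in\mathcal M$, $\|z_t(\Phi)\|_2\le D/2$.*
2. *$\Phi(K)\in\mathcal M$.*
3. *$\|\Phi(K)-\Phi(K')\|\le\sqrt2\,\kappa_B\gamma^{-1}\|K-K'\|_F$.*

**Proposition 2** (Averaging Buffers). *If $z^i\in\mathcal Z_{\epsilon_i}$ and $p$ is a probability vector, then $\sum_ip^iz^i\in\mathcal Z_{\bar\epsilon}$, where $\bar\epsilon=\sum_ip^i\epsilon_i$.*

Both are proved in Appendix A.

## IV. The OGD-MBZ Algorithm

The algorithm has three components: a family of safe policy sets, an approximate cost, and a rule for weighting the learners. It uses two time scales,
$$\tau_0=8\beta/\gamma,\qquad \tau=\big\lceil\tau_0\max\{2,D/\epsilon_*\}\big\rceil .$$
Informally, $\tau_0$ is the lifetime of a transient, and $\tau$ is the time needed to change policy within the available margin.

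**Constructing the Safe Policy Sets:** Define the closed convex sets
$$\Omega^\epsilon=\{\Phi\in\mathcal M: z_t(\Phi)\in\mathcal Z_\epsilon\text{ for all }t<T\text{ and all }w_0,\dots,w_{t-1}\in\mathcal W\}.$$
We have $\Phi(K)\in\Omega^0$ for $K\in\mathcal K$, and $\Phi(K_{ss})\in\Omega^\epsilon$ for $\epsilon\le\epsilon_*$.

Let $N\ge0$ be the least integer with $4^N\tau\ge T$. Learner $i\in\{0,\dots,N\}$ has buffer, step size and period
$$\epsilon_i=2^{-i}\epsilon_*,\qquad \eta_i=2^{-i}/\tau,\qquad T_i=4^i\tau .$$
It maintains a response $\Phi_t^i\in\Omega^{\epsilon_i}$.

**Constructing the Approximate Cost Function:** Given probabilities $p_t^i$, let
$$\bar\Phi_t=\sum_ip_t^i\Phi_t^i,\qquad \bar z_t=(\bar x_t,\bar u_t)=z_t(\bar\Phi_t),\qquad \bar\eta_t=\sum_ip_t^i\eta_i .$$
For a subgradient $g_t$ of $c_t$ at $\bar z_t$, set
$$\ell_t(\Phi)=\frac{\langle g_t,z_t(\Phi)\rangle}{LD},\qquad a_t^i=\ell_t(\Phi_t^i)+\tau_0\eta_i,\qquad \Delta_t^i=\sum_kp_t^ka_t^k-a_t^i. \tag{3}$$
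The term $\tau_0\eta_i$ charges each learner for its transients. By Proposition 1, $\|\nabla\ell_t\|\le1$ and $|\ell_t|\le1/2$ on $\mathcal M$. Hence $|\Delta_t^i|\le2$.

**Constructing the Weights:** A learner that has performed badly must be able to regain weight. An abrupt reset could create a transient larger than the buffer. We therefore keep its weight above the floor
$$f_t^i=8^{\,i-N}\exp\big(-\eta_i\operatorname{dist}(t,T_i\mathbb Z)\big),$$
which peaks once per period and changes only at the learner's own rate.

> **Algorithm 1: OGD-MBZ**
>
> Choose any $\Phi_0^i\in\Omega^{\epsilon_i}$ and set $v_0^i=f_0^i$. For $t=0,\dots,T-1$:
>
> 1. Set $p_t^i=\eta_iv_t^i/\sum_k\eta_kv_t^k$.
> 2. Apply $u_t=\bar u_t-K_0(x_t-\bar x_t)$.
> 3. Observe $c_t$, recover $w_t$, and form (3).
> 4. For each $i$, update
> $$\Phi_{t+1}^i=\Pi_{\Omega^{\epsilon_i}}\big[\Phi_t^i-\eta_i\nabla\ell_t\big],\qquad v_{t+1}^i=\max\big\{v_t^i(1+\eta_i\Delta_t^i),\,f_{t+1}^i\big\}.$$

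Each step uses one subgradient and $N+1$ projections. Appendix E gives a version with disturbance-action controllers of logarithmic memory, as in [3].

## V. Theoretical Results

We first establish safety, then bound the regret, and finally show that the bound is sharp.

### A. Safety Result

**Theorem 1.** *Under Assumptions 1 and 2, OGD-MBZ is well defined and safe for every $T\ge1$. Moreover,*
$$\|z_t-\bar z_t\|_2\le\tau_0D\bar\eta_t\le D/2\qquad\text{for all }t<T. \tag{4}$$

The proof is in Appendix B. Its main point is that the transient and the buffer of $\bar z_t$ are both controlled by the same quantity $\bar\eta_t$.

### B. Regret Analysis

We allow any benchmark sequence $\Psi_t\in\Omega^0$, replacing $z_t^{K_t}$ by $z_t(\Psi_t)$ in (2). Its path length on $I$ is
$$P_I=\sum_{t:\ t,t+1\in I}\|\Psi_{t+1}-\Psi_t\| .$$

**Theorem 2** (Regret Bound). *Under Assumptions 1 and 2, the following hold simultaneously for all intervals $I$ and all sequences $\Psi_t\in\Omega^0$.*

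*(a) The regret of OGD-MBZ satisfies*
$$\mathrm{Reg}_I\le82\,LD\sqrt{\tau\,|I|\Big(d+\sqrt d\,P_I+\ln\frac T{|I|}\Big)} .$$

*(b) Suppose that $\Psi_t\in\Omega^\epsilon$ on $I$ for some $\epsilon\in(0,\epsilon_*]$. With $Q'=d+\sqrt dP_I+\ln T$,*
$$\mathrm{Reg}_I\le54\,LD\max\big\{\sqrt{\tau_0Q'|I|},\ \tau Q'\epsilon_*/\epsilon\big\}.$$

The algorithm knows none of $I$, $P_I$ and $\epsilon$. Part (b) shows that the margin drops out of the $\sqrt{|I|}$ term when the benchmark itself is strictly safe.

**Corollary 1** (Linear Policies). *For gains $K_t\in\mathcal K$ that change $S$ times in $I$, Theorem 2(a) holds with*
$$P_I\le\min\Big\{2\sqrt d\,S,\ \frac{\sqrt2\kappa_B}{\gamma}\sum_{t,t+1\in I}\|K_{t+1}-K_t\|_F\Big\}.$$
*In particular, $\mathrm{Reg}_T\le82LD\sqrt{\tau dT}$. In the setting of [3], with $x_0=0$ and $G,\bar w,\kappa,\gamma$ treated as constants,*
$$\mathrm{Reg}_T=\mathcal O\Big(n\sqrt{\min\{m,n\}\,\big(1+\sqrt n/\epsilon_*\big)\,T}\Big).$$

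*Proof.* Take $\Psi_t=\Phi(K_t)$ and apply Proposition 1. For the last statement, use $LD=\mathcal O(n)$, $\tau=\mathcal O(1+\sqrt n/\epsilon_*)$ and $d\le\min\{m,n\}/\gamma$. ∎

### C. Proof of Theorem 2

Fix $I$ and $(\Psi_t)$, and write $\Gamma=d+\sqrt dP_I\ge1$. Let $\chi_i=0$ if $\Psi_t\in\Omega^{\epsilon_i}$ throughout $I$, and $\chi_i=1$ otherwise. Define
$$\Psi_t^i=(1-\chi_i2^{-i})\Psi_t+\chi_i2^{-i}\Phi(K_{ss}).$$

By (4), $\|z_t\|_2\le D$, so the regret of any single step is at most $\frac32LD$. Lipschitz continuity and (4) bound $c_t(z_t)-c_t(\bar z_t)$, and convexity bounds $c_t(\bar z_t)-c_t(z_t(\Psi_t))$. For every $i$, this gives
$$\begin{aligned}\frac{c_t(z_t)-c_t(z_t(\Psi_t))}{LD}&\le\tau_0\bar\eta_t+\ell_t(\bar\Phi_t-\Psi_t)\\&=\tau_0\eta_i+\underbrace{\Delta_t^i}_{\text{Mixing Gap}}+\underbrace{\ell_t(\Phi_t^i-\Psi_t^i)}_{\text{Descent Gap}}+\underbrace{\ell_t(\Psi_t^i-\Psi_t)}_{\text{Buffer Gap}} .\end{aligned}$$
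We bound the three gaps in turn.

**Lemma 1** (Mixing Gap). *If an interval $J$ starts at a multiple of $T_i$, then*
$$\sum_{t\in J}\Delta_t^i\le\frac{4+3(N-i)}{\eta_i}+4\eta_i|J| .$$

*Proof.* We first bound the total weight. Since $f_{t+1}^i\le e^{\eta_i}f_t^i\le(1+2\eta_i)f_t^i$ and $f_t^i\le v_t^i$, both arguments of the maximum in Step 4 are at most
$$v_t^i(1+\eta_i\Delta_t^i)+4\eta_if_t^i .$$
Step 1 and (3) give $\sum_i\eta_iv_t^i\Delta_t^i=0$. Thus $\sum_iv_t^i$ grows by at most $4\sum_i\eta_if_t^i$ at step $t$.

The horizon is covered by $4^{N-i}$ periods of learner $i$. Over one period,
$$\sum_t\eta_if_t^i\le8^{i-N}\eta_i\sum_{k\in\mathbb Z}e^{-\eta_i|k|}\le8^{i-N}(\eta_i+2)\le3\cdot8^{i-N}.$$
Consequently, for all $t\le T$,
$$\sum_iv_t^i\le\frac87+12\sum_{i\le N}2^{i-N}<e^4 .$$

At the start of $J$, learner $i$ has weight at least $8^{i-N}$. Hence $\prod_{t\in J}(1+\eta_i\Delta_t^i)\le e^48^{N-i}$. Take logarithms and use $\ln8<3$ and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

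**Lemma 2** (Buffer Gap). *For $t\in I$, we have $\Psi_t^i\in\Omega^{\epsilon_i}$ and $\ell_t(\Psi_t^i-\Psi_t)\le\chi_i2^{-i}$.*

**Lemma 3** (Descent Gap). *For every interval $J\subseteq I$,*
$$\sum_{t\in J}\ell_t(\Phi_t^i-\Psi_t^i)\le2\Gamma/\eta_i+\eta_i|J|/2 .$$

These two lemmas are proved in Appendix C. Since $\tau_0\ge9/2$, the three lemmas show that every interval $J\subseteq I$ starting at a multiple of $T_i$ satisfies
$$\frac{\mathrm{Reg}_J}{LD}\le2^i\tau\big(6\Gamma+3(N-i)\big)+\Big(\frac{2\tau_0}\tau+\chi_i\Big)2^{-i}|J| . \tag{5}$$
Note that $2\tau_0/\tau+\chi_i\le2$.

*Passing to an arbitrary interval.* Fix $j\in\{0,\dots,N\}$. Let $s=\min I$, and let $s_i$ be the least multiple of $T_i$ with $s_i\ge s$. Then $s_0-s<\tau$ and $0\le s_{i+1}-s_i\le3T_i$. Partition $I$ by intersecting it with
$$[s,s_0),\ [s_0,s_1),\ \dots,\ [s_{j-1},s_j),\ [s_j,\infty).$$
The first piece contributes at most $\frac32\tau$ to $\mathrm{Reg}_I/(LD)$. To each nonempty piece starting at $s_i$, apply (5) with learner $i$.

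The length terms for $i<j$ sum to at most $\sum_{i<j}6\cdot2^i\tau\le6\cdot2^j\tau$. The first terms of (5) sum to at most $2^j\tau(12\Gamma+6(N-j)+6)$, because $\sum_{k\ge0}2^{-k}=\sum_{k\ge0}k2^{-k}=2$. Therefore
$$\frac{\mathrm{Reg}_I}{LD}\le26\cdot2^j\tau(\Gamma+N-j)+\Big(\frac{2\tau_0}\tau+\chi_j\Big)2^{-j}|I| . \tag{6}$$

*Part (a).* Put $Q=\Gamma+\ln(T/|I|)$. If $|I|<\tau Q$, the single-step bound suffices. Otherwise, choose the largest $j$ with $4^j\tau\le|I|/Q$. Then $0\le j\le N$.

Since $4^N\tau<4T$, we have $4^{N-j}<16QT/|I|$. Thus
$$\Gamma+N-j\le Q+2+\ln Q\le3Q .$$
Also $2^j\le\sqrt{|I|/(\tau Q)}<2^{j+1}$. The right side of (6) is therefore at most $(78+4)\sqrt{\tau Q|I|}$.

*Part (b).* We have $N\le\ln T$, so $\Gamma+N\le Q'$. Put
$$\mu=\max\big\{\epsilon_*/\epsilon,\ \tau^{-1}\sqrt{\tau_0|I|/Q'}\big\}\ge1,$$
and let $j$ be the least integer with $2^j\ge\mu$.

If $j\le N$, then $\chi_j=0$, and (6) is at most $52\tau Q'\mu+2\sqrt{\tau_0Q'|I|}\le54\tau Q'\mu$. If $j>N$, apply (6) at level $N$. Since $|I|\le4^N\tau$ and $2^N<\mu$, it gives at most $28\tau Q'\mu$. ∎

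### D. Lower Bounds

Let $\omega=\min\{m,n\}/d$, which lies in $[\gamma,1]$.

**Theorem 3** (Optimality). *For each $\kappa\ge2$ there are constants $c,C>0$, depending only on $\kappa$, with the following property. Let $n\ge1$, $m\ge2$, $\gamma\in(0,1/2]$ and $\bar w,L,\epsilon_*>0$. There is a system with $x_0=0$, satisfying Assumption 2, on which every almost surely safe algorithm obeys the bounds below. The costs are convex and globally $L$-Lipschitz, and costs and disturbances are fixed in advance.*

*(a) For every interval $I$ with $|I|\ge C\tau$ and every $P\ge0$, there are costs, disturbances and gains $K_t\in\mathcal K$ with $P_I\le P$ such that*
$$\mathbb E\,\mathrm{Reg}_I\ge cLD\min\Big\{|I|,\ \sqrt{\omega\,\tau|I|\,(d+\sqrt dP)}\Big\}.$$

*(b) Suppose $C\tau\ln(T/T')\le T'\le T/3$. There are costs, disturbances and a fixed gain in $\mathcal K$ such that either*
$$\mathbb E\,\mathrm{Reg}_I\ge cLD\sqrt{\tau T'\ln(T/T')}$$
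*on some interval with $T'/2\le|I|\le T'$, or*
$$\mathbb E\,\mathrm{Reg}_T\ge cLD\sqrt{\tau T}\,(T/T')^{1/4}.$$

The proof is in Appendix D. For fixed $\kappa,\gamma$ and $T\ge C\tau$, Theorems 2 and 3 and the single-step bound identify the minimax static regret as
$$\Theta\Big(L\bar w\sqrt n\,\min\Big\{T,\ \sqrt{\min\{m,n\}\big(1+\bar w\sqrt n/\epsilon_*\big)T}\Big\}\Big).$$

Part (b) accounts for the logarithm in Theorem 2(a). An algorithm with static regret $\mathcal O(LD\sqrt{\tau dT})$ must pay it once $T/T'$ exceeds a constant multiple of $d^2$. Below that threshold, the logarithm is $\mathcal O(d)$.

## VI. Conclusion

Averaging gradient learners with different buffers yields a safe controller that competes with changing safe policies on every interval. For fixed stability parameters, its regret is optimal up to constants.

Several questions remain. The dependence on $\gamma$ is sharp when $m$ is at least a constant fraction of $n$, but otherwise our bounds may differ by a factor of up to $\gamma^{-1/2}$. We have not optimized the dependence on $\kappa$, and the lower bound uses at least two inputs. Finally, like OGD-BZC, the algorithm projects onto robustly safe sets, and we make no claim that this is efficient for arbitrary convex constraints.

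## Appendix

### A. Supporting Results

*Proof of Proposition 1.* (1) We have $\|z_t(\Phi)\|_2\le W\sum_k\|\Phi^{[k]}\|_2$. On $\mathcal M$, this is at most $W\beta/\gamma=D/2$. In general, Cauchy–Schwarz bounds it by
$$W\Big(\sum_k\rho^k\Big)^{1/2}\Big(\sum_k\rho^{-k}\|\Phi^{[k]}\|_F^2\Big)^{1/2}\le D\|\Phi\|.$$

(2) The recursion holds by construction, and $\|\Phi(K)^{[k]}\|_2\le2\kappa^3\rho^k\le\beta\rho^k$.

Suppose a vector $x$ satisfies $(K-K_0)A_{K_0}^jx=0$ for $0\le j\le k$. By induction, the undisturbed states and inputs from $x$ under $K$ and $K_0$ agree through step $k$. These are at most $m(k+1)$ linear conditions on $x$. Hence $\Phi(K)^{[k]}-\Phi(K_0)^{[k]}$ has rank at most $\min\{n,m(k+1)\}$. Its spectral norm is at most $2\beta\rho^k$, so
$$\|\Phi(K)-\Phi(K_0)\|^2\le\gamma\sum_{k\ge0}\rho^k\min\{n,m(k+1)\}\le\min\{n,m/\gamma\}.$$

(3) Use the identities
$$\Phi(K)^{[k]}-\Phi(K')^{[k]}=[\mathrm{Id};-K](A_K^k-A_{K'}^k)+[0;K'-K]A_{K'}^k,$$
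$$A_K^k-A_{K'}^k=\sum_{j<k}A_K^{k-1-j}B(K'-K)A_{K'}^j .$$
Since $\rho\ge1/2$, the first expression has Frobenius norm at most $2\beta\kappa_B(k+1)\rho^k\|K-K'\|_F$. Now use $\sum_{k\ge0}(k+1)^2\rho^k\le2/\gamma^3$. ∎

*Proof of Proposition 2.* The case $\bar\epsilon=0$ follows from convexity. Otherwise, for $\|y\|_\infty\le\bar\epsilon$,
$$\sum_ip^iz^i+y=\sum_ip^i\big(z^i+(\epsilon_i/\bar\epsilon)y\big)\in\mathcal Z. \qquad ∎$$

### B. Proofs Related to Theorem 1

**Lemma 4** (Slow Mixing). *The iterates satisfy*

1. *$\|p_{t+1}-p_t\|_1\le6\bar\eta_t$;*
2. *$\bar\eta_{t+1}\ge(1-\gamma/2)\bar\eta_t$;*
3. *$\|z_t-\bar z_t\|_2\le\tau_0D\bar\eta_t$.*

*Proof.* We have $|\Delta_t^i|\le2$ and $f_{t+1}^i\le(1+2\eta_i)v_t^i$. Therefore $v_{t+1}^i=(1+\nu_i)v_t^i$ with $|\nu_i|\le2\eta_i$. Put $\bar\nu=\sum_ip_t^i\nu_i$. Then $|\bar\nu|\le2\bar\eta_t\le2/\tau$, and
$$p_{t+1}^i=p_t^i\,\frac{1+\nu_i}{1+\bar\nu}.$$
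Since $\tau\ge8/\gamma$, it follows that
$$\|p_{t+1}-p_t\|_1=\frac{\sum_ip_t^i|\nu_i-\bar\nu|}{1+\bar\nu}\le\frac{4\bar\eta_t}{1-2/\tau}\le6\bar\eta_t$$
and $p_{t+1}^i\ge(1-4/\tau)p_t^i\ge(1-\gamma/2)p_t^i$. This proves the first two claims.

Let $e_t=x_t-\bar x_t$, so that $e_0=0$. The trajectory of the fixed response $\bar\Phi_t\in\mathcal M$ obeys (1). Hence, for $t<T-1$,
$$e_{t+1}=A_{K_0}e_t+\delta_t,\qquad \delta_t=x_{t+1}(\bar\Phi_t-\bar\Phi_{t+1}).$$
Write
$$\bar\Phi_{t+1}-\bar\Phi_t=\sum_ip_t^i(\Phi_{t+1}^i-\Phi_t^i)+\sum_i(p_{t+1}^i-p_t^i)\Phi_{t+1}^i .$$
Projections are nonexpansive, so $\|\Phi_{t+1}^i-\Phi_t^i\|\le\eta_i$. Proposition 1 and the first claim give
$$\|\delta_t\|_2\le D\bar\eta_t+6\bar\eta_t\cdot D/2=4D\bar\eta_t .$$

By Step 2 of the algorithm,
$$z_t-\bar z_t=[\mathrm{Id};-K_0]e_t=\sum_{k<t}\Phi(K_0)^{[k]}\delta_{t-1-k}.$$
The second claim gives $\bar\eta_{t-1-k}\le(1-\gamma/2)^{-k-1}\bar\eta_t$. Therefore
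$$\|z_t-\bar z_t\|_2\le4\beta D\bar\eta_t\sum_{k\ge0}\frac{(1-\gamma)^k}{(1-\gamma/2)^{k+1}}=\frac{8\beta}{\gamma}D\bar\eta_t . \qquad ∎$$

*Proof of Theorem 1.* Each $\Omega^{\epsilon_i}$ contains $\Phi(K_{ss})$, and all weights are positive. Thus the algorithm is well defined. Lemma 4 and $\bar\eta_t\le1/\tau\le1/(2\tau_0)$ give (4).

Since $\epsilon_i=\tau\epsilon_*\eta_i$, Proposition 2 gives $\bar z_t\in\mathcal Z_{\tau\epsilon_*\bar\eta_t}$. The definition of $\tau$ ensures that
$$\|z_t-\bar z_t\|_\infty\le\tau_0D\bar\eta_t\le\tau\epsilon_*\bar\eta_t .$$
Hence $z_t\in\mathcal Z$. ∎

### C. Proofs Related to Theorem 2

*Proof of Lemma 2.* There is nothing to prove if $\chi_i=0$. Otherwise, apply Proposition 2 to $z_s(\Psi_t)\in\mathcal Z_0$ and $z_s^{K_{ss}}\in\mathcal Z_{\epsilon_*}$, for each $s$ and each disturbance sequence. Together with the convexity of $\mathcal M$, this gives $\Psi_t^i\in\Omega^{\epsilon_i}$. The inequality follows from $|\ell_t|\le1/2$ on $\mathcal M$. ∎

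*Proof of Lemma 3.* We follow [14]. Since $\Psi_t^i\in\Omega^{\epsilon_i}$,
$$2\eta_i\ell_t(\Phi_t^i-\Psi_t^i)\le\|\Phi_t^i-\Psi_t^i\|^2-\|\Phi_{t+1}^i-\Psi_t^i\|^2+\eta_i^2 .$$
The diameter of $\mathcal M$ is at most $2\sqrt d$, so
$$\|\Phi_{t+1}^i-\Psi_{t+1}^i\|^2-\|\Phi_{t+1}^i-\Psi_t^i\|^2\le4\sqrt d\,\|\Psi_{t+1}-\Psi_t\|.$$
Summed over $J$, the right side of the first inequality is thus at most $4d+4\sqrt dP_I+\eta_i^2|J|$. ∎

### D. Proofs Related to Theorem 3

In the construction, a persistent disturbance saturates an input constraint. The controller can then lower the state only by using a second, costly input. This reduces control to prediction with switching costs, to which we apply the usual argument with blocks of random signs (see, e.g., [10]).

**The system.** Let $n'$ be the largest power of two with $n'\le n$, and put
$$r=\min\{n',\lfloor m/2\rfloor\}\ge\min\{m,n\}/3 .$$
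Take $r$ columns of an $n'\times n'$ Hadamard matrix and pad them with zeros to obtain $h_1,\dots,h_r\in\mathbb R^n$. The matrix $V=[h_1\cdots h_r]/\sqrt{n'}$ has orthonormal columns.

Let $u',u''\in\mathbb R^r$ be the first two groups of input coordinates. Set $A=VV^\top$, $Bu=\gamma Vu'$ and $Y=\sqrt{n'}\,\bar w/\gamma$. Then $y=V^\top x$ obeys
$$y_{t+1}=y_t+\gamma u_t'+V^\top w_t,\qquad \|V^\top w_t\|_\infty\le\gamma Y .$$

Let $\mathcal X=\mathbb R^n$ and $\alpha=\min\{1,2\epsilon_*/Y\}$.

- If $\alpha<1$, let $\mathcal U=\{u:\|u'+\alpha u''\|_\infty\le Y\}$ and $\phi_i(u)=|u_i''|$.
- If $\alpha=1$, let $\mathcal U=\mathbb R^m$ and $\phi_i(u)=(-Y-u_i')_+$.

In both cases,
$$(-Y-u_i')_+\le\alpha\phi_i(u)\qquad\text{for all }u\in\mathcal U. \tag{7}$$

**The benchmark policies.** For $\zeta\in\{\pm1\}^r$, put $k_i=4/(3+\zeta_i)\in\{1,2\}$. Let $K_\zeta$ play $u_i'=-k_iy_i$, with all other inputs zero. Its norm is at most 2, and its closed-loop matrix $V\operatorname{diag}(1-\gamma k_i)V^\top$ has norm at most $1-\gamma$. Induction gives $|y_i|\le Y/k_i$, and hence $|u_i'|\le Y$. Thus $K_\zeta\in\mathcal K$, and every $\phi_i$ vanishes along its trajectories.

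The policy $u'=-y$, $u''=y$ is also strongly stable and has $\|y\|_\infty\le Y$. When $\alpha<1$, it satisfies
$$\|u'+\alpha u''\|_\infty\le(1-\alpha)Y=Y-2\epsilon_* .$$
A perturbation of size $\epsilon_*$ changes the left side by at most $2\epsilon_*$. When $\alpha=1$ there are no constraints. So Assumption 2 holds in both cases.

**Phases.** Put
$$\theta=\frac1{\gamma\alpha}\ge2,\qquad b=\lfloor\theta/2\rfloor\ge\theta/4,\qquad \Lambda=\frac{LY}{4\sqrt2}.$$
Up to factors depending only on $\kappa$, $b$ equals $\tau$ and $\Lambda$ equals $LD$.

A *phase* in direction $i$ consists of $M$ consecutive blocks of $b$ steps, with signs $\sigma_1,\dots,\sigma_M\in\{\pm1\}$. Throughout the phase, $w_t=\bar wh_i$. In block $k$, the cost is the convex $L$-Lipschitz function
$$c_t(x,u)=\frac L{\sqrt2}\Big(\big|y_i-Y(3+\sigma_k)/4\big|+\phi_i(u)\Big).$$
Outside phases, costs and disturbances are zero.

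Let $\xi_t$ be the algorithm's value of $4y_{t,i}/Y-3$, clipped to $[-1,1]$. Let $\hat\xi_k$ be its value at the start of block $k$. This depends only on earlier signs and the algorithm's randomness.

**Lemma 5.** *On any phase in direction $i$, a safe algorithm has regret against $K_\zeta$ at least*
$$\Lambda b\Big(\sum_{k=1}^M\sigma_k(\zeta_i-\hat\xi_k)-18\Big).$$

*Proof.* During the phase, $y_{t,i}-y_{t+1,i}=\gamma(-Y-u_{t,i}')$. Clipping is monotone and nonexpansive, so (7) gives $\phi_i(u_t)\ge\frac Y4\theta(\xi_t-\xi_{t+1})_+$. A step in block $k$ therefore costs the algorithm at least
$$\Lambda\big(1-\sigma_k\xi_t+\theta(\xi_t-\xi_{t+1})_+\big).$$

Let $Z=\sum_t(\xi_t-\xi_{t+1})_+$, summed over the phase. The total variation of $\xi_t$ is at most $2Z+2$. Replacing each $\xi_t$ by the value at the start of its block thus changes $\sum_t\sigma_k\xi_t$ by at most $b(2Z+2)$. Since $\theta\ge2b$, the algorithm pays at least
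$$\Lambda b\Big(M-\sum_k\sigma_k\hat\xi_k-2\Big).$$

All our disturbances have $V^\top w_t\ge0$, so under $K_\zeta$ we have $0\le y_i\le Y/k_i$. During the phase, the distance from $y_i$ to $Y/k_i=Y(3+\zeta_i)/4$ is multiplied by at most $1-\gamma$ at each step. These distances sum to at most $Y/\gamma$. Hence $K_\zeta$ pays at most
$$\Lambda\Big(bM-b\zeta_i\sum_k\sigma_k+4/\gamma\Big).$$
Subtract and use $4/\gamma\le16b$. ∎

*Proof of Theorem 3(a).* Let
$$S=\Big\lfloor\frac P{2\sqrt d}\Big\rfloor,\qquad q=\min\Big\{r(S+1),\Big\lfloor\frac{|I|}{4000b}\Big\rfloor\Big\},\qquad M=\Big\lfloor\frac{|I|}{qb}\Big\rfloor .$$
For large enough $C$, we have $q\ge1$ and $M\ge4000$. Place $q$ phases of $M$ blocks in $I$, cycling through the $r$ directions. Draw all signs independently and uniformly.

Within each cycle, use the gain $K_\zeta$ for which $\zeta_i$ is the majority sign of the phase in direction $i$. This benchmark switches at most $S$ times, so $P_I\le P$.

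Independence gives $\mathbb E[\sigma_k\hat\xi_k]=0$. The sum $\sum_k\sigma_k$ has second moment $M$ and fourth moment at most $3M^2$. Hölder's inequality therefore gives $\mathbb E|\sum_k\sigma_k|\ge\sqrt{M/3}\ge36$. By Lemma 5,
$$\mathbb E\,\mathrm{Reg}_I\ge\tfrac12\Lambda bq\sqrt{M/3}\ge\Lambda\sqrt{qb|I|/24}.$$
Finally, $qb\ge\min\{br(S+1),|I|/8000\}$, and
$$r(S+1)\ge\frac{\omega d}3\max\Big\{1,\frac P{2\sqrt d}\Big\}\ge\frac\omega9\big(d+\sqrt dP\big).$$
Some fixed sign sequence attains at least the average regret. ∎

*Proof of Theorem 3(b).* Let
$$R=\lfloor T/T'\rfloor\ge3,\qquad M=\lfloor T'/b\rfloor,\qquad \delta=\sqrt{\ln R/(24M)} .$$
For large enough $C$, we have $\delta\le1/2$ and $\delta M\ge72$. Use one phase of $RM$ blocks in direction 1, divided into $R$ windows of $M$ blocks. Each window is itself a phase, with length between $T'/2$ and $T'$.

Under $\mathbb P_0$, the signs are independent with mean $\delta$. The law $\mathbb P_j$ is the same, except that the signs in window $j$ have mean $-\delta$. Define
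$$X_j=\frac1{2M}\sum_{k\in\text{window }j}(1-\hat\xi_k)\in[0,1].$$

Suppose first that $\mathbb E_jX_j\le1/2$ for some $j$. Apply Lemma 5 to that window with $\zeta_1=-1$. Under $\mathbb P_j$, the expected regret there is at least
$$\Lambda b\big(2\delta M(1-\mathbb E_jX_j)-18\big)\ge\Lambda b\,\delta M/2 .$$
Since $b\,\delta M\ge\sqrt{bT'\ln R/48}$, this is the first alternative.

Otherwise, $\mathbb E_jX_j>1/2$ for all $j$. The likelihood ratio satisfies
$$\mathbb E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2=\Big(1+\frac{4\delta^2}{1-\delta^2}\Big)^M\le e^{6\delta^2M}=R^{1/4}.$$
Cauchy–Schwarz and $X_j^2\le X_j$ give $\mathbb E_0X_j\ge R^{-1/4}/4$. Apply Lemma 5 to the whole phase with $\zeta_1=1$. Under $\mathbb P_0$, the expected regret is at least
$$\Lambda b\Big(2\delta M\sum_j\mathbb E_0X_j-18\Big)\ge\Lambda b\,\delta MR^{3/4}/4 .$$
Since $R\ge T/(2T')$, this is the second alternative. In either case, averaging yields a fixed sign sequence. ∎

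### E. A Finite-Memory Version

Let $\mathcal M_H$ consist of those $\Phi\in\mathcal M$ with $\Phi_u^{[k]}=-K_0\Phi_x^{[k]}$ for all $k\ge H$. Its elements are disturbance-action controllers of memory $H$, with weights $\Phi_u^{[k]}+K_0\Phi_x^{[k]}$ for $k<H$.

**Proposition 3.** *Choose $H=\mathcal O\big(\gamma^{-1}\ln(2nT(1+D/\epsilon_*))\big)$ so that*
$$\sqrt{n\rho^H}\le\min\{1,\epsilon_*/D\}/(2T).$$
*Run OGD-MBZ with $\mathcal M_H$ and $\epsilon_*/2$ in place of $\mathcal M$ and $\epsilon_*$. Then it is safe, and Corollary 1 holds with 166 in place of 82.*

*Proof.* For $K\in\mathcal K$, let $\Phi_H(K)$ agree with $\Phi(K)$ for $k<H$, and set
$$\Phi_H(K)^{[k]}=[\mathrm{Id};-K_0]A_{K_0}^{k-H}A_K^H\qquad\text{for }k\ge H .$$
Its blocks have norm at most $\beta\rho^k$, and the rank argument of Proposition 1 applies unchanged. Hence $\Phi_H(K)\in\mathcal M_H$. Moreover,
$$\|\Phi_H(K)-\Phi(K)\|^2\le\gamma n\sum_{k\ge H}\rho^k=n\rho^H .$$
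The two trajectories therefore differ by at most $\min\{D,\epsilon_*\}/(2T)$.

In particular, $\Phi_H(K_{ss})$ is $(\epsilon_*/2)$-strictly safe. The proofs of Theorems 1 and 2 apply with this response in place of $\Phi(K_{ss})$.

Given $K_t\in\mathcal K$, set
$$\Psi_t=(1-1/T)\Phi_H(K_t)+\Phi_H(K_{ss})/T .$$
The corresponding untruncated mixture has buffer $\epsilon_*/T$ by Proposition 2, so $\Psi_t$ is safe. Also $\|z_t(\Psi_t)-z_t^{K_t}\|_2\le2D/T$, which adds at most $2LD$ to the regret. The path length of $(\Psi_t)$ exceeds that of $(\Phi(K_t))$ by at most 1.

Thus $\tau$ and the parenthesized factor in Theorem 2(a) each at most double. The resulting constant is at most $2\cdot82+2=166$. ∎
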